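\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Pes}{\mathrm{Pes}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\allowdisplaybreaks

\title{The Worst-Case Regret of Combinatorial Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case frequentist regret of combinatorial Thompson sampling (CTS) with semi-bandit feedback. Suppose that rewards are linear, super arms have size at most $K$, and expected outcomes are bounded away from $0$ and $1$. For large horizons $T$, the worst-case regret is then $e^{\Theta(K)}\sqrt T$, up to factors polynomial in $\log T$ and the number of base arms. The lower bound holds for exact posterior sampling under every continuous positive prior density, correlated or not, and for Gaussian sampling with any constant variance inflation. It is caused by selection bias that CTS creates in its own data. We also prove $\tilde O(\sqrt T)$ upper bounds for monotone, multilinear or convex rewards with probabilistically triggered arms, and a logarithmic bound that needs no such shape condition. Under triggering probability modulated smoothness, no term in these bounds depends on the minimum triggering probability.
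\end{abstract}

\section{INTRODUCTION}

Thompson sampling \cite{thompson} draws a parameter from the posterior and acts as if that parameter were true. In the classical multi-armed bandit, its worst-case regret is optimal up to a logarithmic factor \cite{agrawal}. There it is essentially as safe as the upper confidence bound (UCB) policies.

In a combinatorial multi-armed bandit (CMAB) \cite{chen13}, the learner picks a super arm of at most $K$ out of $m$ base arms and sees their outcomes. For linear rewards, combinatorial UCB (CUCB) has worst-case regret $O(\sqrt{mKT\log T})$ \cite{kveton}. Combinatorial Thompson sampling (CTS) usually does much better in experiments, and its regret on a fixed instance is logarithmic \cite{wang18,perrault20}. The known bounds, however, contain an additive term $\Delta^{-\Theta(K)}$, where $\Delta$ is the smallest gap, so they give no $\sqrt T$ guarantee.

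Some exponential term is unavoidable under the uniform prior \cite{wang18,zhang21}. Zhang and Combes \cite{zhang21} show that CTS can ignore the optimal super arm for an exponentially long time when its arms have means above the prior mean. When those means equal $1$, they obtain regret of order $T^{1-1/K}$. Both effects come from a pessimistic prior, and they ask whether a different prior would help. The polynomial bounds found since then inflate the sampling variance by a factor that grows with $K$ \cite{zhang24,huang}. For example, Huang, Hu and Pan \cite{huang} obtain $\tilde O(K\sqrt{mT})$ with inflation of order $K\log t$. These results leave open whether CTS itself has $\sqrt T$ regret away from the boundary. They also leave open whether its regret is polynomial in $K$ when the prior is well centered.

In CMAB with probabilistically triggered arms (PTAs) \cite{chen16}, the selected arms may trigger others. Early bounds for this model scale with $1/p^*$, where $p^*$ is the smallest positive triggering probability. Wang and Chen \cite{wang17} removed this factor for CUCB under triggering probability modulated (TPM) smoothness. H\"uy\"uk and Tekin \cite{huyuk19}, whose work is our starting point, proved a logarithmic bound for CTS with PTAs and asked whether TPM smoothness removes $1/p^*$ there too. They later did this for the Bayesian regret \cite{huyuk20}. Perrault \cite{perrault22} did it for the leading term of the frequentist regret, and left its removal from the additive term open.

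Several other works are related to our method. Adaptively collected sample means are known to be negatively biased \cite{nie,shin}. Diffusion limits of Thompson sampling, including their description by a random time change, are developed in \cite{kuang,fan}. For linear bandits with changing action sets, Hamidi and Bayati \cite{hamidi} defeat uninflated Thompson sampling by adding up small biases over many independent blocks. Our lower bound uses the same amplification, but with a fixed action set and semi-bandit feedback, and at every scale of the gaps.

In summary, we show that the worst-case regret of CTS is $e^{\Theta(K)}\sqrt T$, and that no fixed continuous positive prior density removes the exponential factor. The mechanism is as follows. An arm that is observed only when it looks good is underestimated on average, and at some stage of learning this bias outweighs the optimism gained by sampling. Over $K$ arms, the deficit is of order $K$ standard errors while the sampling noise is of order $\sqrt K$. CTS then all but abandons the optimal super arm. Our upper bounds hold with PTAs and settle the questions about $p^*$ in \cite{huyuk19,perrault22}.

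Sections \ref{sec:problem} and \ref{sec:alg} describe the model and the algorithm. Section \ref{sec:regret} states and proves the theorems, and Section \ref{sec:conc} concludes. The lemmas are proved in the supplemental document.

\section{PROBLEM FORMULATION}\label{sec:problem}

We use the model of \cite{chen16} and most of the notation of \cite{huyuk19}. In round $t$ the learner selects a super arm $S(t)$ from a family $\mathcal I\subseteq 2^{[m]}$. The environment draws an outcome vector $\boldsymbol X(t)\in[0,1]^m$, independently of earlier rounds, from a fixed distribution with unknown mean $\bmu$. A random set $S'(t)\supseteq S(t)$ is triggered. The learner observes $X_i(t)$ for $i\in S'(t)$ and earns a reward with expectation $r(S(t),\bmu)$, where $r$ is a known measurable function.

\begin{assumption}\label{a:ind}
The outcomes of the base arms are mutually independent. Arms are triggered one at a time. Which arm comes next, if any, depends only on $S(t)$, on the outcomes already revealed in the round, and on independent randomness.
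\end{assumption}

The second part makes the observations unbiased. It holds in cascading bandits and in the independent cascade model.

Let $p_i^S$ be the probability that $S$ triggers arm $i$ under the true outcome distribution. Put $\tilde S:=\{i:p_i^S>0\}$ and $K:=\max_S|\tilde S|$. The samples drawn by the algorithm lie in a set $\Theta$, which is either $[0,1]^m$ or $\mathbb R^m$.

\begin{assumption}[TPM smoothness \cite{wang17}]\label{a:tpm}
For all $S\in\mathcal I$ and $\bth\in\Theta$,
\[
|r(S,\bth)-r(S,\bmu)|\le B\sum_{i}p_i^S|\theta_i-\mu_i| .
\]
\end{assumption}

Fix an optimal super arm $S^*$, and let $r^*:=r(S^*,\bmu)$, $\tilde k^*:=|\tilde S^*|$ and $\Delta_S:=r^*-r(S,\bmu)$. Let $\Delta_{\min}$ be the smallest positive gap. Let $\Delta_i$ be the smallest positive gap among super arms with $i\in\tilde S$, or $\infty$ if there is none. The regret is
\[
\Reg(T):=\E\sum_{t=1}^T\Delta_{S(t)} .
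\]

\paragraph{The problem $\mathcal P_k$.} The lower bound uses one linear problem without probabilistic triggering. There is a set $\mathcal C$ of $k$ \emph{compulsory} arms and a set $\mathcal O$ of $k$ \emph{optional} arms, so $m=K=2k$. Outcomes are Bernoulli, and
\[
\mathcal I=\{\emptyset\}\cup\{\mathcal C\cup A:A\subseteq\mathcal O\},\qquad r(S,\bth)=\sum_{i\in S}(2\theta_i-1).
\]
The learner either stays out, or takes all compulsory arms together with any optional ones. CUCB has regret $O(k\sqrt{T\log T})$ on $\mathcal P_k$ for every $\bmu$ \cite{wang17}.

\section{THE LEARNING ALGORITHM}\label{sec:alg}

Let $N_i(t)$ be the number of observations of arm $i$ before round $t$. Let $\hat\mu_i(t)$ be their average, with $\hat\mu_i(t)=1/2$ if there are none. In each round, CTS does the following.
\begin{enumerate}
\item It draws $\bth(t)$ from a \emph{sampling rule}.
\item It selects $S(t)=\mathrm{Oracle}(\bth(t))\in\arg\max_{S\in\mathcal I}r(S,\bth(t))$.
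\item It updates $N_i$ and $\hat\mu_i$ for $i\in S'(t)$.
\end{enumerate}

The \emph{Bayesian rule} with prior density $\pi$ first replaces each observed outcome $X$ by a Bernoulli$(X)$ variable. It samples from the density proportional to $\pi(\bth)\prod_i\theta_i^{N_i\hat\mu_i}(1-\theta_i)^{N_i(1-\hat\mu_i)}$ on $\Theta=[0,1]^m$. The uniform prior gives the \emph{Beta rule} of \cite{wang18,huyuk19}.

The \emph{Gaussian rule} with temperature $v>0$ draws independent samples
\[
\theta_i\sim N\Big(\hat\mu_i,\frac{v}{4\max\{N_i,1\}}\Big),
\]
and has $\Theta=\mathbb R^m$. Apart from the treatment of unobserved arms, this is the Gaussian CTS of \cite{perrault20,perrault22}.

The lower bound needs only the following properties.

\begin{definition}\label{d:reg}
A \emph{regular family} $\mathcal N$ with temperature $v$ consists of nonempty sets $\mathcal N_{j,z}$ of atomless laws of a real variable $\zeta$, such that:
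\begin{itemize}
\item[(R1)] For any sequence of laws from $\mathcal N_{j,z}$ with $j\to\infty$ and $z\to z_0\in\mathbb R$, we have $\E e^{u\zeta}\to e^{uz_0+vu^2/2}$ for all real $u$.
\item[(R2)] For some constant $C$, every law in $\mathcal N_{j,z}$ satisfies $\Pr[\zeta>0]\ge e^{-C(1+z^2)}$, and $\E e^{u\zeta}\le e^{C(1+z^2+u^2)}$ for all real $u$.
\end{itemize}
A sampling rule is \emph{$\mathcal N$-regular} if, with Bernoulli outcomes, the following holds for all $i$ and $t$. Put $j=N_i(t)$ and $z=\sqrt j\,(2\hat\mu_i(t)-1)$. Given the past and the other coordinates of $\bth(t)$, the law of $\zeta=\sqrt{j+1}\,(2\theta_i(t)-1)$ belongs to $\mathcal N_{j,z}$.
\end{definition}

\section{REGRET ANALYSIS}\label{sec:regret}

\subsection{Main Theorems}

\begin{thm}\label{t:lower}
For every $v>0$ there are $\delta\in(0,1)$, $\kappa>0$, $c>0$ and integers $s,k_0$ with the following property. For every regular family $\mathcal N$ with temperature $v$, there is an integer $n_0\ge4v$ such that the statements below hold for all $k\ge k_0$ and all $\mathcal N$-regular rules on $\mathcal P_k$.
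\begin{itemize}
\item[(a)] Let $n\ge n_0$ be an integer, and let
\begin{equation}\label{e:means}
2\mu_i-1=a_i\sqrt{v/n},\qquad a_i=1\ \ (i\in\mathcal O),\qquad a_i=-(1-\delta)\ \ (i\in\mathcal C).
\end{equation}
With probability at least $1/2$, CTS selects a nonempty super arm in fewer than $sn$ of the first $\lfloor ne^{\kappa k}\rfloor$ rounds.
\item[(b)] For every $T\ge4sn_0$,
\[
\sup_{\bmu\in[1/4,3/4]^m}\Reg(T)\ \ge\ c\,k\,\min\Big\{\frac{T}{\sqrt{n_0}},\ e^{\kappa k/2}\sqrt T\Big\}.
\]
\end{itemize}
\end{thm}

By Lemma \ref{l:regular} below, the theorem covers every Gaussian rule. With $v=1$, it also covers the Bayesian rule for every continuous positive density on $[0,1]^m$, and for i.i.d.\ Beta priors with any parameters. The exponent $\kappa$ is the same for all these priors, and only $n_0$ depends on the prior.

For Gaussian rules and i.i.d.\ priors, $n_0$ does not depend on $k$. The worst-case regret is then linear for an exponentially long time. This excludes every bound of the form $\mathrm{poly}(m)\,T^{1-\eta}$ with $\eta>0$, and every bound of the form $\mathrm{poly}(m,1/\Delta_{\min},\log T)$.

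\begin{thm}\label{t:upper}
Let Assumptions \ref{a:ind} and \ref{a:tpm} hold and let $T\ge2$. Consider either a Gaussian rule with $v\ge1$ and any $\bmu$, or the Beta rule with $\mu_i\in[\gamma,1-\gamma]$ for all $i\in\tilde S^*$, where $\gamma>0$. There is a constant $C$, depending only on $v$ or $\gamma$ respectively, such that:
\begin{itemize}
\item[(a)] If $r(S^*,\cdot)$ is convex on $\Theta$, then
\[
\Reg(T)\le C^{\tilde k^*+1}B\sqrt{mKT}\,\log^2(mT).
\]
\item[(b)] If $r(S^*,\cdot)$ is quasiconvex in each coordinate separately, then
\[
\Reg(T)\le C\,(C\log T)^{\tilde k^*}B\sqrt{mKT}\,\log(mT).
\]
\end{itemize}
\end{thm}

Part (b) includes monotone rewards. It also includes multilinear rewards, which is the form that every expected reward takes under independent Bernoulli outcomes. For the Beta rule, some condition on the means is necessary, by the $T^{1-1/K}$ bound of \cite{zhang21}.

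Theorems \ref{t:lower} and \ref{t:upper}(a) match. Fix the Beta rule or a Gaussian rule with $v\ge1$. Let $\mathcal R(K,T)$ be its largest regret over linear problems with $m=K$, $B=2$ and means in $[1/4,3/4]$. There are $c,C>0$ such that, for all large even $K$ and all $T\ge e^{CK}$,
\[
e^{cK}\sqrt T\ \le\ \mathcal R(K,T)\ \le\ e^{CK}\sqrt T\log^2T .
\]

The last theorem places no condition on the means or on the shape of $r$.

\begin{thm}\label{t:gap}
Let Assumptions \ref{a:ind} and \ref{a:tpm} hold, and put $\varepsilon:=\min\{1/2,\Delta_{\min}/(6BK)\}$. For a universal constant $C$ and all $T\ge2$, the Beta rule satisfies
\[
\Reg(T)\le C\sum_{i=1}^m\frac{B^2K\log(mT)}{\Delta_i}+m^2B\Big(\frac{C}{\varepsilon^3}\Big)^{\tilde k^*+1}.
\]
\end{thm}

Unlike the bounds in \cite{huyuk19,perrault22}, this one does not involve $p^*$. The coefficient of $\log T$ has the same order as that of CUCB in \cite{wang17}. The coefficient in \cite{perrault22} is smaller, with $\log K$ in place of $K$.

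\subsection{Preliminaries for the Proofs}

Below, $C$ and $c$ denote positive constants that may change from line to line. They never depend on $k$, $m$, $n$ or $T$. We write $x^+=\max\{x,0\}$, and $\kl$ for the Bernoulli relative entropy. The standard normal density and distribution function are $\varphi$ and $\Phi$. Expectation given everything before round $t$ is $\E_t$.

\paragraph{Stacks.} By Assumption \ref{a:ind}, we may draw in advance an i.i.d.\ \emph{stack} of observations for each arm, independently across arms, and reveal the next entry whenever the arm is triggered. Let $\hat\mu_{ij}$ be the average of the first $j$ entries for arm $i$. Put
\[
z_{ij}:=\sqrt j\,(2\hat\mu_{ij}-1),\qquad \ell_{ij}:=j\,\kl(\hat\mu_{ij},\mu_i),\qquad z_{i0}=\ell_{i0}=0 .
\]
For the Beta and Gaussian rules, $\nu_{ij}$ denotes the law of $\theta_i$ after $j$ observations.

\paragraph{One optional arm in the limit.} Let $W$ be a standard Brownian motion and put $Z_x:=x+W_x/\sqrt v$. Here $x$ is the number of observations in units of $n$. Given $Z$, let $\xi\sim N(Z_x/x,1/x)$, and define
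\[
q(x):=\Pr[\xi>0]=\Phi\Big(\frac{Z_x}{\sqrt x}\Big),\qquad h(x):=\E[\xi\mid\xi>0],\qquad \psi(x,\lambda):=\log\E[e^{\lambda\xi}\mid\xi>0].
\]
An arm that is observed whenever its sample is positive reaches count $y$ at time
\[
A(y):=\int_0^y\frac{dx}{q(x)} .
\]
This is almost surely finite (Lemma \ref{l:early} in the supplement). The count at time $s$ is $y(s):=A^{-1}(s)\le s$.

\subsection{Regret Decomposition}

For the upper bounds we write $\Delta_{S(t)}=\Pes(t)+\Est(t)$, where
\[
\Pes(t):=r^*-r(S(t),\bth(t)),\qquad \Est(t):=r(S(t),\bth(t))-r(S(t),\bmu).
\]
Let $\bar p_i(t):=\E_t\,p_i^{S(t)}$. For any $F\ge0$ that is determined before round $t$,
\begin{equation}\label{e:count}
\E[F\,p_i^{S(t)}]=\E[F\,\bar p_i(t)]=\E[F\,\I\{i\in S'(t)\}].
\end{equation}

To control the pessimism $\Pes(t)$, take a set $O_t\subseteq\Theta$ determined before round $t$. Let $1/\Gamma_t>0$ be the conditional probability that $\bth(t)\in O_t$. Given the past, let $\bth'$ be independent of $\bth(t)$, with the law of $\bth(t)$ conditioned on $O_t$. Put $S^\circ:=\mathrm{Oracle}(\bth')$. We have $r(S^*,\bth')\le r(S^\circ,\bth')$ and $r(S^\circ,\bth(t))\le r(S(t),\bth(t))$. Two applications of Assumption \ref{a:tpm} give the first inequality below, and the definition of $\bth'$ gives the second:
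\begin{equation}\label{e:compare}
r(S^*,\bth')-r(S(t),\bth(t))\le B\sum_ip_i^{S^\circ}\big(|\theta_i'-\mu_i|+|\theta_i(t)-\mu_i|\big),
\qquad \E_t\,p_i^{S^\circ}\le\Gamma_t\,\bar p_i(t).
\end{equation}

\subsection{Facts and Lemmas}

\begin{fact}[Maximal forms of Hoeffding's inequalities \cite{hoeffding}]\label{f:hoeff}
Let $\hat\mu_j$ be the running average of i.i.d.\ variables in $[0,1]$ with mean $\mu$. For $u>0$,
\[
\Pr\Big[\max_{j\le n}j|\hat\mu_j-\mu|\ge u\Big]\le2e^{-2u^2/n},\qquad
\Pr[\exists j\ge n:\kl(\hat\mu_j,\mu)\ge u]\le2e^{-nu}.
\]
\end{fact}
The maximal forms follow from Doob's inequality, because the centered sums form a martingale and the averages form a reverse martingale.

\begin{fact}\label{f:beta}
For the Beta rule, $\nu_{ij}(|\theta-\hat\mu_{ij}|>u)\le2e^{-2(j+1)u^2}$.
\end{fact}
This is Hoeffding's inequality applied to the identity $\nu_{ij}(\theta>x)=\Pr[\mathrm{Bin}(j+1,x)\le j\hat\mu_{ij}]$.

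\begin{lemma}\label{l:regular}
A Gaussian rule is regular with its temperature $v$. A Bayesian rule is regular with temperature $1$ if $\pi$ is continuous and positive on $[0,1]^m$. The same holds if $\pi$ is a product of copies of one density that is continuous and positive at $1/2$. For Gaussian rules and for such products, the family does not depend on $m$.
\end{lemma}

The next lemma is the source of the lower bound. Over some time window, an optional arm of true value $1$ contributes less than $1$ on average to the sampled value.

\begin{lemma}\label{l:bias}
For every $v>0$ there are integers $0<s_1<s_2$ such that
\[
\E\int_{y(s_1)}^{y(s_2)}h(x)\,dx<s_2-s_1 .
\]
\end{lemma}

Fix such $s_1,s_2$, and put $L:=s_2-s_1$, $y_1:=y(s_1)$ and $y_2:=y(s_2)$. Define $\delta\in(0,1/4)$ by $\E\int_{y_1}^{y_2}h=(1-4\delta)L$. For $\lambda,\beta>0$ let
\begin{align*}
\Lambda^{\mathcal O}&:=\beta s_2+\max_{y_2\le y\le s_2}\Big\{\int_{y_1}^y\psi(x,\lambda)\,dx-\int_0^y\log\Big(1+\frac{\beta}{q(x)}\Big)dx\Big\},\\
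\Lambda^{\mathcal C}&:=\int_{s_1}^{s_2}\Big(-\lambda(1-\delta)+\frac{\lambda W_x}{\sqrt v\,x}+\frac{\lambda^2}{2x}\Big)dx .
\end{align*}

\begin{lemma}\label{l:tilt}
There are $\lambda,\beta>0$, depending only on $v$, for which $\Lambda^{\mathcal O}$ and $\Lambda^{\mathcal C}$ are integrable and $\E\Lambda^{\mathcal O}+\E\Lambda^{\mathcal C}\le-\delta\lambda L$.
\end{lemma}

Fix these $\lambda,\beta$, and run an $\mathcal N$-regular rule on $\mathcal P_k$ with the means \eqref{e:means}. Put $\xi_i:=\sqrt{n/v}\,(2\theta_i-1)$, and call a round a \emph{step} if $S(t)\neq\emptyset$. Ties have probability zero, so a round is a step exactly when
\begin{equation}\label{e:step}
\sum_{i\in\mathcal C}\xi_i+\sum_{i\in\mathcal O}\xi_i^+>0 .
\end{equation}
In a step, an optional arm $i$ is observed exactly when $\xi_i>0$. By (R2), there are almost surely infinitely many steps.

After $j$ observations, $\xi_i=\zeta\sqrt{n/(v(j+1))}$. Taking extrema over the laws of $\zeta$ in $\mathcal N_{j,z_{ij}}$, define
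\[
q_{ij}:=\inf\Pr[\xi_i>0],\qquad \bar q_{ij}:=\sup\Pr[\xi_i>0],\qquad
\psi_{ij}:=\begin{cases}\sup\log\E[e^{\lambda\xi_i}\mid\xi_i>0],&i\in\mathcal O,\\ \sup\log\E e^{\lambda\xi_i},&i\in\mathcal C.\end{cases}
\]
Let $J_{i1}$ and $J_{i2}$ be the numbers of observations of arm $i$ after $s_1n$ and $s_2n$ steps. The \emph{penalty} of arm $i$ is
\[
H_i:=\frac1n\sum_{J_{i1}\le j<J_{i2}}\psi_{ij}+\I\{i\in\mathcal O\}\Big(\beta s_2-\frac1n\sum_{j<J_{i2}}\log\Big(1+\frac{\beta}{\bar q_{ij}}\Big)\Big).
\]

\begin{lemma}\label{l:limit}
The process can be coupled with independent variables $\Lambda_i$, distributed as $\Lambda^{\mathcal O}$ for $i\in\mathcal O$ and as $\Lambda^{\mathcal C}$ for $i\in\mathcal C$, so that $\E(H_i-\Lambda_i)^+\le\epsilon_n$ for all $i$. The sequence $\epsilon_n$ tends to $0$ and depends only on $\mathcal N$. In particular, it does not depend on $k$.
\end{lemma}

The last two lemmas are used for the upper bounds.

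\begin{lemma}\label{l:post}
For the Beta rule, and for a Gaussian rule with $v\ge1$, the following hold.
\begin{itemize}
\item[(i)] $\nu_{ij}\big(\sqrt{j+1}\,|\theta-\mu_i|>C(\sqrt{\ell_{ij}}+u)\big)\le e^{-u^2}$ for all $u\ge1$.
\item[(ii)] For both signs, $\nu_{ij}\big(\gamma/4\le\pm\sqrt{j+1}\,(\theta-\mu_i)\le\gamma/2\big)\ge c\,e^{-4\ell_{ij}/3}$. For the Beta rule this requires $\mu_i\in[\gamma,1-\gamma]$, and $c$ depends on $\gamma$. For a Gaussian rule it holds for every $\mu_i$, with $\gamma:=1/2$.
\item[(iii)] For all integers $l\ge0$ and all $u>0$, $\Pr\big[\max_{2^l\le j+1<2^{l+1}}\ell_{ij}\ge u\big]\le8e^{-4u/5}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:odds}
For the Beta rule and $0<\varepsilon\le1/2$, put $U_{ij}:=\nu_{ij}(|\theta-\mu_i|\le\varepsilon)$ and $G_i:=1+\sum_{j\ge0}(1/U_{ij}-1)$. Then $\E G_i\le C/\varepsilon^3$ for every $\mu_i\in[0,1]$.
\end{lemma}

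\subsection{Main Proof of Theorem \ref{t:lower}}

Put $\eta:=\delta\lambda L/2$, $s:=s_2$ and $\kappa:=\eta/(2s_2)$.

\subsubsection{A Score That Every Run Must Accumulate}

Consider a round before which fewer than $s_2n$ steps have occurred. Let $\chi=1$ if at least $s_1n$ steps have occurred, and $\chi=0$ otherwise. With $j=N_i(t)$, define
\[
f_i:=\begin{cases}
\chi(\lambda\xi_i-\psi_{ij}),&i\in\mathcal C,\\
\I\{\xi_i>0\}\big[\chi(\lambda\xi_i-\psi_{ij})+\log(1+\beta/\bar q_{ij})\big]-\beta,&i\in\mathcal O.
\end{cases}
\]
Let $F$ be the sum of $\sum_if_i$ over the first $s_2n$ steps. The terms $\lambda\xi_i$ add up to $\lambda$ times the left side of \eqref{e:step}, summed over the steps with $\chi=1$. This total is positive. The remaining terms add up to $-n\sum_iH_i$. Hence $F\ge-n\sum_iH_i$.

By Lemma \ref{l:tilt} and the law of large numbers, $\sum_i\Lambda_i\le-3\eta k/2$ with probability at least $7/8$ once $k\ge k_0(v)$. Choose $n_0\ge4v$ so that $\epsilon_n\le\eta/32$ for all $n\ge n_0$. By Lemma \ref{l:limit} and Markov's inequality, $\sum_i(H_i-\Lambda_i)^+\le\eta k/2$ with probability at least $7/8$. Therefore
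\begin{equation}\label{e:F}
\Pr[F\ge\eta kn]\ge3/4 .
\end{equation}

\subsubsection{The Score Cannot Be Accumulated Quickly}

Given the past and the other coordinates of the sample, $e^{f_i}$ has expectation at most $1$. For $i\in\mathcal C$, this follows from the definition of $\psi_{ij}$. For $i\in\mathcal O$, let $q\le\bar q_{ij}$ be the conditional probability that $\xi_i>0$. The expectation is then at most
\[
e^{-\beta}\big(1-q+q(1+\beta/\bar q_{ij})\big)\le e^{-\beta}(1+\beta)\le1 .
\]
Each $f_i$ depends on the sample only through $\theta_i$. Removing the factors one at a time therefore gives $\E_t\exp(\sum_if_i)\le1$.

Let $M_0=1$. In each of the first $s_2n$ steps, multiply $M$ by $\exp(-\kappa k+\sum_if_i)$, and in all other rounds leave it unchanged. Then $\E_tM_t\le(1+e^{-\kappa k})M_{t-1}$. Thus $\E M_{T'}\le e^n$ for $T':=\lfloor ne^{\kappa k}\rfloor$.

Suppose that $s_2n$ steps occur by round $T'$ and that $F\ge\eta kn$. Then
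\[
\log M_{T'}\ge\eta kn-\kappa ks_2n=\eta kn/2 .
\]
By Markov's inequality, this has probability at most $e^{n-\eta kn/2}$, which is below $1/4$ when $k\ge6/\eta$. Together with \eqref{e:F}, this proves (a).

\subsubsection{From the Number of Steps to the Regret}

Take $n:=\max\{n_0,\lceil Te^{-\kappa k}\rceil\}$, so that $T\le ne^{\kappa k}$ and $n\le n_0+Te^{-\kappa k}$. Increase $k_0$ until $e^{\kappa k_0}\ge4s$. Then $sn\le T/2$. The means \eqref{e:means} lie in $[1/4,3/4]$, and $\Delta_\emptyset=\delta k\sqrt{v/n}$. By (a),
\[
\Reg(T)\ge\frac12\cdot\frac T2\cdot\delta k\sqrt{\frac vn}\ge\frac{\delta\sqrt v}{4\sqrt2}\,k\min\Big\{\frac T{\sqrt{n_0}},\,e^{\kappa k/2}\sqrt T\Big\}.
\]
This proves (b). \qed

\subsection{Main Proof of Theorem \ref{t:upper}}

\subsubsection{Bounding the Estimation Error}

Let $\rho:=C\sqrt{\log(mT)}$ with $C$ large. Put
\[
\rho_i(t):=\frac{\rho}{\sqrt{N_i(t)+1}},\qquad e(t):=\sum_i\big(|\theta_i(t)-\mu_i|-\rho_i(t)\big)^+ .
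\]
By Lemma \ref{l:post}(i) and (iii), when $\theta\sim\nu_{ij}$ the variable $\sqrt{j+1}\,|\theta-\mu_i|$ has an unconditional sub-Gaussian tail, uniformly in $i$ and $j$. Summing over $i$ and over the possible counts $j<T$ gives $\E e(t)\le1/T$ for $t\le T$. By Assumption \ref{a:tpm},
\begin{equation}\label{e:est}
\Est(t)\le B\sum_ip_i^{S(t)}\rho_i(t)+Be(t).
\end{equation}
Using \eqref{e:count} and $\sum_iN_i(T+1)\le KT$, we obtain
\[
\sum_{t\le T}\E\,\Est(t)\le2B\rho\,\E\sum_i\sqrt{N_i(T+1)}+B\le2B\rho\sqrt{mKT}+B .
\]

\subsubsection{Bounding the Pessimism}

Let $\mathcal G$ be the event that, for every $i$,
\[
\max_{j<T}\ell_{ij}\le C\log(mT)\qquad\text{and}\qquad\sum_{t\le T}\frac{\bar p_i(t)}{N_i(t)+1}\le C\log(mT).
\]
The first condition fails with probability at most $1/T$, by Lemma \ref{l:post}(iii). For the second, put $V_t:=\I\{i\in S'(t)\}/(N_i(t)+1)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E\exp\sum_{t\le T}(\E_tV_t/2-V_t)\le1$. Also $\sum_{t\le T}V_t\le1+\log T$. Markov's inequality and a union bound over $i$ now give $\Pr[\neg\mathcal G]\le2/T$.

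We always have $\E_t\Pes(t)\le\E_t[r^*-r(S^*,\bth(t))]\le CBK$. So the event $\neg\mathcal G$ contributes at most $CBK$ to $\E\sum_t\E_t\Pes(t)$.

Call $[\mu_i-\rho_i(t),\mu_i+\rho_i(t)]$ the \emph{box} of arm $i$. If the constant in $\rho$ is large enough, Lemma \ref{l:post}(i) gives two bounds on $\mathcal G$. First, $\E_t|\theta_i(t)-\mu_i|\le\rho_i(t)$. Second, $\theta_i(t)$ leaves its box with conditional probability at most $1/(4m)$.

Let $O_t$ be the set of $\bth$ that have every coordinate in its box and satisfy $r(S^*,\bth)\ge r^*$. On $\mathcal G$, \eqref{e:compare}, the Cauchy--Schwarz inequality and $\sum_ip_i^{S^\circ}\le K$ give
\[
\E_t\Pes(t)\le2B\rho\sum_i\frac{\E_t\,p_i^{S^\circ}}{\sqrt{N_i(t)+1}}\le2B\rho\Big(K\,\Gamma_t\sum_i\frac{\bar p_i(t)}{N_i(t)+1}\Big)^{1/2}.
\]
Suppose that $\Gamma$ is a function of the stacks with $\Gamma_t\le\Gamma$ on $\mathcal G$ for all $t\le T$. The Cauchy--Schwarz inequality over $t$ then yields
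\begin{equation}\label{e:pes}
\sum_{t\le T}\E\,\Pes(t)\le CB\sqrt{mKT}\log(mT)\;\E\sqrt\Gamma+CBK .
\end{equation}
It remains to construct $\Gamma$. We work on $\mathcal G$.

\subsubsection{Quasiconvex Rewards}

Draw first the coordinates outside $\tilde S^*$. They all fall in their boxes with probability at least $3/4$. If the other coordinates are held at $\mu_i$, the value of $r(S^*,\cdot)$ is $r^*$, by Assumption \ref{a:tpm}.

Now replace those coordinates by their samples, one at a time. A quasiconvex function of one variable is at least its value at $\mu_i$ on one whole side of $\mu_i$. By Lemma \ref{l:post}(ii), each replacement therefore stays in the box and does not lower the value, with conditional probability at least $ce^{-4\ell_{i,N_i(t)}/3}$. So we may take
\[
\Gamma=\frac43\prod_{i\in\tilde S^*}\max_{j<T}Ce^{4\ell_{ij}/3}.
\]
Since $2/3<4/5$, Lemma \ref{l:post}(iii) gives $\E\max_{j<T}e^{2\ell_{ij}/3}\le C\log T$. The stacks are independent, so $\E\sqrt\Gamma\le C(C\log T)^{\tilde k^*}$. This proves (b).

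\subsubsection{Convex Rewards}

The convex function $r(S^*,\cdot)$ dominates the concave function $r^*-B\sum_ip_i^{S^*}|\theta_i-\mu_i|$, and they agree at $\bmu$. By separation, there is a vector $w$ supported in $\tilde S^*$ with $r(S^*,\bth)\ge r^*+w\cdot(\bth-\bmu)$ on $\Theta$. If $w=0$, take $\Gamma=4/3$. Otherwise let $d\le\tilde k^*$ be the size of its support. Sums and products below run over this support.

Let $\omega$ be the power of $2$ for which the numbers $\alpha_i:=\omega|w_i|/\|w\|_1$ satisfy
\begin{equation}\label{e:omega}
2d\le\sum_i\frac{\alpha_i}{\sqrt{N_i(t)+1}}<4d .
\end{equation}
Then $2d\le\omega<4d\sqrt T$, so $\omega$ lies in a fixed set of at most $C\log T$ values. Let $E_i$ be the event that $\theta_i$ lies in its box and
\[
\mathrm{sign}(w_i)(\theta_i-\mu_i)\ge\frac\gamma4\Big(\frac1{\sqrt{N_i(t)+1}}-\frac2{\alpha_i}\Big).
\]
Multiplying by $\alpha_i$ and summing shows that $w\cdot(\bth-\bmu)\ge0$ when all the $E_i$ hold.

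Write $j=N_i(t)$. By Lemma \ref{l:post}(ii), $\nu_{ij}(E_i)\ge ce^{-4\ell_{ij}/3}$. Suppose in addition that $1+\ell_{ij}\le c_1(j+1)/\alpha_i^2$, for a small constant $c_1\le1$. Then the threshold in $E_i$ is at most $-\gamma/(4\alpha_i)$, and Lemma \ref{l:post}(i) with $u=2$ gives $\nu_{ij}(E_i)\ge1/2$. In both cases $1/\nu_{ij}(E_i)\le e^{\alpha_i/\sqrt{j+1}}\,\Gamma^{(i)}(\alpha_i)$, where
\[
\Gamma^{(i)}(\alpha):=2+C\sup_{j\ge0}e^{-\alpha/\sqrt{j+1}}\,e^{4\ell_{ij}/3}\,\I\{1+\ell_{ij}>c_1(j+1)/\alpha^2\}.
\]
By \eqref{e:omega}, we may take $\Gamma=\frac43e^{4d}\max_\omega\prod_i\Gamma^{(i)}(\omega|w_i|/\|w\|_1)$. Lemma \ref{l:post}(iii) gives
\[
\E\sqrt{\Gamma^{(i)}(\alpha)}\le\sqrt2+C\sum_{l\ge0}\exp\big(-c\,\alpha2^{-l/2}-c\,2^l/\alpha^2\big)\le C .
\]
The last bound is uniform in $\alpha>0$, because the terms decay doubly exponentially on both sides of $2^l=\alpha^2$. Summing over $\omega$ and using the independence of the stacks gives $\E\sqrt\Gamma\le C^{d+1}\log T$. With \eqref{e:pes}, this proves (a). \qed

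\subsection{Main Proof of Theorem \ref{t:gap}}

Write $U_i:=U_{i,N_i(t)}$. Let $O_t$ require $|\theta_i-\mu_i|\le\varepsilon$ for every $i\in\tilde S^*$, and for every other $i$ with $1-U_i\le1/(2m)$. Then
\[
\Gamma_t\le2\prod_{l\in\tilde S^*}\frac1{U_l},\qquad r(S^*,\bth')\ge r^*-BK\varepsilon,\qquad|\theta_i'-\mu_i|\le\varepsilon+2m(1-U_i).
\]
Also, $|\theta_i(t)-\mu_i|$ is at most $\varepsilon$ plus an indicator with conditional mean $1-U_i$. Put $Q(t):=(\Pes(t)-3BK\varepsilon)^+$. By \eqref{e:compare} and the conditional independence of $S^\circ$ and $\bth(t)$,
\[
\E_tQ(t)\le6mB\sum_i\bar p_i(t)(1-U_i)\prod_{l\in\tilde S^*}\frac1{U_l}.
\]
Take expectations, and use \eqref{e:count} to replace $\bar p_i(t)$ by $\I\{i\in S'(t)\}$. Each value of $N_i(t)$ then contributes at most once, and $1/U_l\le G_l$ always. So the sum over $t$ of the $i$th summand is at most $\prod_{l\in\tilde S^*\cup\{i\}}G_l$. By independence and Lemma \ref{l:odds},
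\begin{equation}\label{e:Q}
\sum_t\E Q(t)\le6m^2B\,(C/\varepsilon^3)^{\tilde k^*+1}.
\end{equation}

If $S(t)$ is suboptimal, then $3BK\varepsilon\le\Delta_{S(t)}/2$ and $\sum_{i\in\tilde S(t)}p_i^{S(t)}\Delta_i\le K\Delta_{S(t)}$. With \eqref{e:est}, this gives
\[
\frac{\Delta_{S(t)}}4\le Q(t)+Be(t)+\sum_ip_i^{S(t)}\Big(\frac{B\rho}{\sqrt{N_i(t)+1}}-\frac{\Delta_i}{4K}\Big)^+ .
\]
The inequality is trivial if $S(t)$ is optimal. By \eqref{e:count}, the expected sum over $t$ of the $i$th summand is at most
\[
\int_0^\infty\Big(\frac{B\rho}{\sqrt x}-\frac{\Delta_i}{4K}\Big)^+dx=\frac{4KB^2\rho^2}{\Delta_i}.
\]
Adding \eqref{e:Q} and $\sum_{t\le T}\E e(t)\le1$ completes the proof. \qed

\subsection{Differences from Earlier Analyses}

The lower bounds in \cite{wang18,zhang21} show that CTS waits a long time before it first tries the optimal super arm. Theorem \ref{t:lower} instead uses the bias present once the arms have on the order of $n$ observations. Since $n$ can be arbitrarily large, the effect is present at every horizon, long after the prior has been forgotten.

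The upper bounds in \cite{wang18,huyuk19} compare rewards at two different sampled vectors. As noted in \cite{huyuk19}, this is hard to combine with TPM smoothness. In \eqref{e:compare}, every comparison passes through the true $\bmu$.

Several ingredients are borrowed. Conditioning a sample on optimism comes from \cite{abeille,russo}, and summing the odds $1/U_{ij}-1$ comes from \cite{agrawal}. The final step for Theorem \ref{t:gap} combines the reverse amortization of \cite{wang17} with the use of \eqref{e:count} in \cite{liu}. The additional idea in Theorem \ref{t:upper} is that a fractional moment of $\Gamma$ suffices. The probability of optimism then need not be bounded below by a constant, so the variance need not be inflated.

\section{CONCLUSION}\label{sec:conc}

For linear rewards and means away from the boundary, the worst-case regret of CTS is $e^{\Theta(K)}\sqrt T$, up to factors polynomial in $m$ and $\log T$. Thus CTS matches CUCB in its dependence on the horizon, up to logarithms, and like CUCB it does not pay for small triggering probabilities. It is exponentially worse in the size of the super arms, for every fixed continuous positive prior density and every constant variance inflation.

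Our exponent $\kappa$ is not explicit and may be very small, so we make no claim about the problem sizes at which the effect becomes visible in practice. The lower bound does not address priors tuned to $T$ or temperatures that grow with $K$. We also do not know whether the factor $(\log T)^{\tilde k^*}$ in Theorem \ref{t:upper}(b) can be replaced by $C^{\tilde k^*}$.

\appendix
\section{SUPPLEMENTAL DOCUMENT}

\subsection{An Additional Lemma}

The following lemma shows that the first few observations of an optional arm take little time.

\begin{lemma}\label{l:early}
For an optional arm with mean \eqref{e:means}, all $n\ge4v$ and all integers $l_0\ge1$,
\[
\Pr\Big[\frac1n\sum_{j:\,j+1\le2^{-l_0}n}\frac1{q_{ij}}>C2^{-l_0/2}\Big]\le Ce^{-c\sqrt{l_0}},\qquad
\Pr\big[A(2^{-l_0})>C2^{-l_0/2}\big]\le Ce^{-c\sqrt{l_0}} .
\]
In particular, $A$ is almost surely finite, and $\E|\log y(s)|<\infty$ for every $s>0$.
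\end{lemma}

\begin{proof}
For $l\ge l_0$, consider the block $2^{-l-1}n<j+1\le2^{-l}n$. We have $z_{i0}=0$. For $j\ge1$ in the block, $j>2^{-l-2}n$ and $z_{ij}=2\sqrt j\,(\hat\mu_{ij}-\mu_i)+\sqrt{vj/n}$. By Fact \ref{f:hoeff}, $|z_{ij}|\le l^{1/4}+\sqrt v$ on the whole block, except with probability $2e^{-\sqrt l/8}$.

If this holds for all $l\ge l_0$, then (R2) bounds the normalized sum by $\sum_{l\ge l_0}2^{-l}e^{C\sqrt l}\le C2^{-l_0/2}$. A union bound gives the first claim. The second follows in the same way from the Brownian maximal inequality and $1/\Phi(u)\le Ce^{u^2}$. Finally, $y(s)\le s$, and $y(s)<2^{-l_0}$ is equivalent to $A(2^{-l_0})>s$.
\end{proof}

\subsection{Proof of Lemma \ref{l:regular}}

Under a Gaussian rule, $\zeta\sim N\big(z\sqrt{(j+1)/j},\,v(j+1)/j\big)$ for $j\ge1$, and $\zeta\sim N(0,v)$ for $j=0$. Both conditions follow.

Under a Bayesian rule, condition on the past and on the other coordinates. Then $\theta_i$ has the one-dimensional posterior for the conditional prior density $\pi_0$. In both cases of the lemma, the possible densities $\pi_0$ are equicontinuous at $1/2$, and they lie between two positive constants on a fixed neighborhood of $1/2$. Let $\mathcal N_{j,z}$ consist of the resulting laws of $\zeta$. Uniformly in $\pi_0$,
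\[
\int_{0<\zeta\le1/2}\pi_0(\theta)\,d\theta\ge\frac c{\sqrt{j+1}},\qquad\int e^{-\zeta^2/8}\pi_0(\theta)\,d\theta\le\frac C{\sqrt{j+1}} .
\]

The log-likelihood ratio of $\theta$ against $1/2$ is $\mathcal L=j\,\kl(\hat\mu,1/2)-j\,\kl(\hat\mu,\theta)$. It satisfies
\[
\mathcal L\le2z^2+1-\zeta^2/4\quad\text{always},\qquad\mathcal L\ge-|z|-1\quad\text{for }|\zeta|\le1/2 .
\]
The first bound follows from $\kl(\hat\mu,1/2)\le(2\hat\mu-1)^2$ and Pinsker's inequality. The second follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Since $u\zeta\le2u^2+\zeta^2/8$, the four displayed bounds give (R2).

If $j\to\infty$ and $z\to z_0$, then $\mathcal L\to z_0\zeta-\zeta^2/2$ for each $\zeta$. On the fixed neighborhood of $1/2$, dominated convergence in the variable $\zeta$ applies to $\int e^{u\zeta+\mathcal L}\,\pi_0(\theta)/\pi_0(1/2)\,d\zeta$. The complement of the neighborhood contributes $O(\sqrt j\,e^{-cj})$. Dividing by the same integral with $u=0$ gives (R1) with $v=1$. \qed

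\subsection{Proof of Lemma \ref{l:bias}}

Put $u_x:=Z_x/\sqrt x\sim N(\sqrt x,1/v)$. The formula for the mean of a truncated normal gives
\[
h(x)=1+\frac{W_x}{\sqrt v\,x}+b(x),\qquad b(x):=\frac{\varphi(u_x)}{\sqrt x\,\Phi(u_x)} .
\]
The ratio $\varphi(u)/\Phi(u)$ is at most $C(1+|u|)$, and it is at most $2\varphi(u)$ for $u\ge0$. Splitting on the event $u_x\ge\sqrt x/2$ gives $\|b(x)\|_p\le C_px^{-1/2}e^{-c_px}$ for every $p\ge1$. Hence $Y:=\int_0^\infty b$ has finite moments of all orders, and $\E\int_{s/2}^\infty b\le Ce^{-cs}$.

Let $D:=\int_0^\infty(1/q(x)-1)\,dx$ be the total delay. It is almost surely finite, by Lemma \ref{l:early} and because $Z_x/x\to1$. The delay up to time $s$ is
\[
s-y(s)=\int_0^{y(s)}\Big(\frac1{q(x)}-1\Big)dx\le\min\{s,D\},
\]
and it tends to $D$ as $s\to\infty$. Define
\begin{equation}\label{e:g}
g(s):=\E\int_0^{y(s)}h-s=\E\int_0^sb-\E\int_{y(s)}^sh .
\end{equation}
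This is finite for each $s$. We must find integers $0<s_1<s_2$ with $g(s_2)<g(s_1)$.

Since $h\ge0$ and $h(x)\to1$ almost surely, Fatou's lemma gives
\[
\limsup_{s\to\infty}g(s)\le\E Y-\E D .
\]
If $\E D=\infty$, we are done. Otherwise it suffices to find an integer $s_1>0$ with $g(s_1)>\E Y-\E D$.

\paragraph{The sign of the bias.} By \eqref{e:g},
\[
g(s)=\E\int_0^{y(s)}b-\E[s-y(s)]-\int_0^s\frac{\E[W_x\,\I\{A(x)>s\}]}{\sqrt v\,x}\,dx .
\]
Condition on the bridge $(W_{x'}-x'W_x/x)_{x'\le x}$, which is independent of $W_x$. Then $A(x)$ is a decreasing function of $W_x$, so $\E[W_x\I\{A(x)>s\}]\le0$.

Put $\tau(t):=\Pr[D>t]$, and note that $y(s)<s/2$ implies $D>s/2$. By H\"older's inequality,
\begin{align}
g(s)-(\E Y-\E D)&\ge\E(D-s)^+-\E\int_{y(s)}^\infty b\notag\\
&\ge s\,\tau(2s)-\|Y\|_p\,\tau(s/2)^{1-1/p}-Ce^{-cs}.\label{e:tail}
\end{align}

\paragraph{The delay has a heavy tail.} For $a\ge1$, the event that $Z_x\le-a$ on all of $[1,2]$ has probability at least $e^{-Ca^2}$. On this event $1/q(x)\ge2e^{a^2/4}$ on $[1,2]$, so $D>e^{a^2/4}$. Hence there is $\alpha\ge1$ with $\tau(t)\ge t^{-\alpha}$ for all large $t$.

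It follows that $\tau(4^{l+1})\ge4^{-\alpha-1}\tau(4^l)$ for infinitely many $l$, since otherwise $\tau(4^l)=O(4^{-(\alpha+1)l})$. For such $l$, take $s=2\cdot4^l$ and $p=2\alpha$. When $l$ is large, $\tau(s/2)^{-1/p}\le\sqrt s$. The right side of \eqref{e:tail} is then at least
\[
\tau(s/2)\big(4^{-\alpha-1}s-\|Y\|_p\sqrt s\big)-Ce^{-cs}.
\]
Because $\tau(s/2)\ge s^{-\alpha}$, this is positive for large $l$. \qed

\subsection{Proof of Lemma \ref{l:tilt}}

Take $\beta=M\lambda$ with $\lambda\le1$. Choosing $y=y_2$ in the maximum and using $A(y_2)=s_2$ shows that $\Lambda^{\mathcal O}\ge0$. By convexity in $\lambda$,
\[
\frac{\psi(x,\lambda)}{\lambda}\le\psi(x,1)\le\frac{Z_x}x+\frac1{2x}+\log\frac1{q(x)}\le C\Big(1+\frac{Z_x^2}x+\frac1x\Big).
\]
So $\Lambda^{\mathcal O}/\lambda\le Ms_2+\int_{y_1}^{s_2}\psi(x,1)\,dx$. This bound is integrable, since $\E|\log y_1|<\infty$ by Lemma \ref{l:early}.

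As $\lambda\downarrow0$, $\psi(x,\lambda)/\lambda$ decreases to $h(x)$, and $\log(1+M\lambda/q(x))/\lambda$ increases to $M/q(x)$. By Dini's theorem,
\[
\frac{\Lambda^{\mathcal O}}\lambda\ \downarrow\ \max_{y_2\le y\le s_2}\Big\{\int_{y_1}^yh-M\big(A(y)-s_2\big)\Big\}.
\]
Since $A(y)-s_2\ge y-y_2$, this maximum decreases to $\int_{y_1}^{y_2}h$ as $M\to\infty$. Apply dominated convergence twice, choosing first $M$ large and then $\lambda$ small. This gives $\E\Lambda^{\mathcal O}\le(1-3\delta)\lambda L$ for all sufficiently small $\lambda$. For small $\lambda$ we also have
\[
\E\Lambda^{\mathcal C}=-(1-\delta)\lambda L+\frac{\lambda^2}2\log\frac{s_2}{s_1}\le-(1-2\delta)\lambda L .
\]
Adding the two bounds proves the lemma. \qed

\subsection{Proof of Lemma \ref{l:limit}}

\paragraph{Coupling.} By Donsker's theorem for triangular arrays, the process $x\mapsto j(2\hat\mu_{ij}-1)/\sqrt{vn}$, with $j=\lfloor xn\rfloor$, converges in law to $Z_x=a_ix+W_x/\sqrt v$. By Skorokhod's theorem, we may realize the stacks for all $n$ together with $W$, so that the convergence is almost surely uniform on $[0,s_2]$.

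Use independent copies of this construction for different arms, and compute $\Lambda_i$ from the Brownian motion of arm $i$. We call the stacks and Brownian motions the \emph{data}. Given the past, conditioning on the data does not change the law of the next sample.

If $j/n\to x\in(0,s_2]$, then $z_{ij}\to Z_x\sqrt{v/x}$. By (R1), the moment generating function of $\xi_i$ converges to that of $N(Z_x/x,1/x)$, for any choice of laws in the family. This gives weak convergence to an atomless law, and uniform integrability of $e^{\lambda\xi_i}$.

For an optional arm, it follows that $q_{ij}$ and $\bar q_{ij}$ converge to $q(x)$, and that $\psi_{ij}$ converges to $\psi(x,\lambda)$. For a compulsory arm, $\psi_{ij}$ converges to $\lambda Z_x/x+\lambda^2/(2x)$. By compactness, these limits are uniform over $j/n\in[\epsilon,s_2]$ for each $\epsilon>0$. A compulsory arm has $J_{il}=s_ln$, so $H_i\to\Lambda_i$ almost surely for $i\in\mathcal C$.

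\paragraph{Optional arms do not lag.} Fix $i\in\mathcal O$. Given the other coordinates, the event \eqref{e:step} is either certain or contained in $\{\xi_i>0\}$. Therefore, given the data and the past, the next step observes arm $i$ with probability at least $q_{ij}$, where $j$ is its current count.

So, given the data, the number of steps needed for $J$ observations is stochastically dominated by $\sum_{j<J}g_j$. Here the $g_j$ are independent geometric variables with means $1/q_{ij}$. This bound involves only the data of arm $i$, and does not involve $k$.

For $y\in(0,s_2]$, possibly depending on the data of arm $i$, the sum $\frac1n\sum_{j<yn}g_j$ tends to $A(y)$ in probability. Indeed, the terms with $j+1>2^{-l_0}n$ are handled by uniform convergence and Chebyshev's inequality. The others are negligible as $l_0\to\infty$, by Lemma \ref{l:early} and Markov's inequality. Since $A(y)<s_l$ for $y<y_l$, we conclude that for each $\epsilon>0$,
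\begin{equation}\label{e:lag}
\Pr[J_{il}<(y_l-\epsilon)n]\to0\qquad(l=1,2),\quad\text{uniformly in }k.
\end{equation}
The same domination, with Lemma \ref{l:early} and Markov's inequality, gives
\begin{equation}\label{e:small}
\Pr[J_{i1}+1\le2^{-l_0}n]\le Ce^{-c\sqrt{l_0}}\qquad\text{for all }l_0\ge1 .
\end{equation}

\paragraph{Convergence in probability.} Suppose that $y_1>2\epsilon$ and that neither event in \eqref{e:lag} occurs. We have $J_{i2}\le s_2n$, and both $\psi_{ij}$ and $\log(1+\beta/\bar q_{ij})$ are nonnegative. Hence
\[
H_i\le\beta s_2+\max_{y_2-\epsilon\le y\le s_2}\frac1n\Big\{\sum_{(y_1-\epsilon)n\le j<yn}\psi_{ij}-\sum_{\epsilon n\le j<yn}\log\Big(1+\frac\beta{\bar q_{ij}}\Big)\Big\}.
\]
The right side depends only on the data of arm $i$. It tends to $\Lambda_i$ almost surely when first $n\to\infty$ and then $\epsilon\to0$. Since $y_1>0$ almost surely, $(H_i-\Lambda_i)^+\to0$ in probability, uniformly in $k$.

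\paragraph{Uniform integrability.} By (R2), $\psi_{ij}\le C(1+z_{ij}^2+n/(j+1))$ for both kinds of arm. Therefore
\[
H_i\le C+\frac Cn\sum_{j<s_2n}z_{ij}^2+C\log\frac{s_2n}{J_{i1}+1}.
\]
We have $\E z_{ij}^4\le C$ for $j\le s_2n$. Together with \eqref{e:small}, this bounds $H_i^+$ in $L^2$, uniformly in $n$ and $k$. The variable $\Lambda_i$ has a fixed integrable law. Hence $\E(H_i-\Lambda_i)^+\to0$, uniformly in $i$, in $k$ and in the choice of $\mathcal N$-regular rule. \qed

\subsection{Proof of Lemma \ref{l:post}}

We drop the indices $i$ and $j$ from $\mu$, $\hat\mu$ and $\ell$. Pinsker's inequality gives $2j(\hat\mu-\mu)^2\le\ell$, and hence $\sqrt{j+1}\,|\hat\mu-\mu|\le1+\sqrt\ell$.

(i) Combine the last bound with Fact \ref{f:beta}, or with the Gaussian tail bound.

(ii) The interval has length $\gamma/(4\sqrt{j+1})$. We show that on it the density of $\nu_{ij}$ is at least
\[
c\sqrt{j+1}\,e^{-\ell-C\sqrt\ell}.
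\]
This suffices, because $C\sqrt\ell\le\ell/3+C'$. For a Gaussian rule, the density bound follows from $v\ge1$ and $2j(\hat\mu-\mu)^2\le\ell$.

For the Beta rule, consider the log-likelihood ratio of $\theta$ against $\mu$. It equals $\ell-j\,\kl(\hat\mu,\theta)\le\ell-2j(\theta-\hat\mu)^2$. So the normalizing constant is at most $Ce^\ell/\sqrt{j+1}$. On the interval, $\theta\in[\gamma/2,1-\gamma/2]$. Taylor's theorem then bounds the log-likelihood ratio below by
\[
-C\big(j|\hat\mu-\mu|\,|\theta-\mu|+j(\theta-\mu)^2\big)\ge-C(1+\sqrt\ell).
\]

(iii) The case $l=0$ is trivial. For $l\ge1$, cover the range of $j$ by four intervals of the form $[n,5n/4]$. On each one, $\ell_{ij}\ge u$ implies $\kl(\hat\mu_{ij},\mu_i)\ge4u/(5n)$. Now apply Fact \ref{f:hoeff}. \qed

\subsection{Proof of Lemma \ref{l:odds}}

We drop the index $i$. We have $U_0\ge\varepsilon$, so let $j\ge1$. Write $b(a;\theta)$ for the Binomial$(j,\theta)$ probability of the value $a$. After $a=j\hat\mu$ successes, the posterior density is $(j+1)\,b(a;\theta)$.

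Suppose that $\hat\mu\le\mu-\varepsilon/2$, and let $\theta\in[\mu-\varepsilon/2,\mu-\varepsilon/4]$. The difference $\kl(x,\mu)-\kl(x,\theta)$ decreases in $x$, and $\hat\mu\le\theta$. Hence
\[
b(a;\mu)\le e^{-j\,\kl(\theta,\mu)}\,b(a;\theta)\le e^{-j\varepsilon^2/8}\,b(a;\theta).
\]
Integrating over $\theta$ gives $b(a;\mu)/U_j\le4e^{-j\varepsilon^2/8}/((j+1)\varepsilon)$. The case $\hat\mu\ge\mu+\varepsilon/2$ is symmetric. Summing over at most $j+1$ values of $a$,
\[
\E\big[U_j^{-1}\,\I\{|\hat\mu-\mu|\ge\varepsilon/2\}\big]\le\frac4\varepsilon\,e^{-j\varepsilon^2/8}.
\]

Suppose instead that $|\hat\mu-\mu|<\varepsilon/2$. Then $U_j\ge\nu_j(|\theta-\hat\mu|\le\varepsilon/2)$. This is at least $\varepsilon/2$, because the posterior is unimodal on $[0,1]$ with mode $\hat\mu$. By Fact \ref{f:beta}, it is also at least $1-2e^{-j\varepsilon^2/2}$. So $1/U_j-1\le(4/\varepsilon)e^{-j\varepsilon^2/2}$ in this case.

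Summing the two bounds over $j$ gives $\E G\le C/\varepsilon^3$. \qed

\end{document}
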